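\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}

\newcommand{\tr}{^\mathrm{T}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\left\Vert #1 \right\Vert}
\newcommand{\diag}[1]{\mathbf{diag}\left[#1\right]}
\newcommand{\bdiag}[1]{\mathbf{bdiag}\left[#1\right]}
\newcommand{\Cp}{\mathbb{C}_+}

\newtheorem{Assumption}{Assumption}[section]
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Claim}{Claim}[section]
\newtheorem{Example}{Example}

\title{Anticipatory Learning Dynamics and Nash Equilibrium:\\ An Elementary Proof of Learnability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of a theorem of Toonsi and Shamma: every regular completely mixed-strategy Nash Equilibrium (NE) of a finite game is locally exponentially stable under some uncoupled higher-order replicator dynamics, and the same dynamics work in all nearby games. The original proof rests on the theory of decentralized stabilization. We replace that theory by a direct construction, in which each player reacts to a linear forecast of their payoff vector. If payoff derivatives were known exactly, almost any sufficiently long forecast horizon would give stability. We then replace the exact derivatives by first-order filters, one coordinate at a time. Each filter adds one root to the characteristic polynomial, and the sign of its time constant decides on which side of the imaginary axis that root lies. Finally, we run the same induction twice to recover the general theorem for heterogeneous dynamics.
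\end{abstract}

\section{Introduction}

A basic question about learning in games is whether players who know nothing of one another's utilities can settle at a mixed-strategy NE. Reference \cite{HM} exhibits games in which such ``uncoupled'' dynamics must fail, provided that the only state variables are the strategies. Auxiliary states change the picture. References \cite{SA,AS} let players react to a forecast built from a filtered derivative, and show that these ``anticipatory'' dynamics stabilize mixed-strategy NE under conditions on the eigenvalues of the linearization.

Toonsi and Shamma removed the eigenvalue conditions by allowing arbitrary linear filters. Reference \cite{TS23} treats gradient play in polymatrix games. Reference \cite{TS} treats all finite games. Its main theorem (Theorem~4.1 there) states that higher-order replicator dynamics can stabilize any regular completely mixed-strategy NE, and its Theorem~5.1 extends this to heterogeneous dynamics.

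These proofs, which are the only ones we know, check a rank condition for every partition of the players and then invoke the decentralized stabilization theorem \cite{WD,DC}. The cited theorem supplies the filters and carries most of the difficulty. Its proof uses fixed modes, pole placement, and a nontrivial induction, for which see \cite{AR}.

This paper shows that anticipation is already enough, once each payoff coordinate has its own filter rate and the rates may have either sign. The resulting proof uses no stabilization theorem. Apart from linear algebra, it needs only stability by linearization, continuity of the roots of a polynomial, and the implicit function theorem.

Several ingredients come from earlier work. The anticipatory filter, and its analysis as a perturbation of an exact derivative, are from \cite{SA,AS}. Unstable filters are used in \cite{PPKH} to stabilize saddle points, and \cite[Example~2]{TS} gives one player a negative rate in a $2\times2$ coordination game. Our induction adapts the idea of Fisher and Fuller \cite{FF} (see also \cite{Bal}), who stabilize a matrix with non-zero leading principal minors by a diagonal scaling chosen one entry at a time. We prove the version that we need. The observation that joins these ingredients is that the minors to be tested are polynomials in the forecast horizon that cannot vanish identically. Accordingly, no condition on the minors of the game is required.

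In summary, the paper provides:
\begin{itemize}
\item An elementary proof of the main theorem of \cite{TS}, including robustness, with the additional conclusion that the dynamics can be taken to be anticipatory, with one first-order filter per payoff coordinate (Theorem~\ref{Thm:RD}).
\item A proof of the heterogeneous theorem of \cite{TS} by the same method, with one second-order filter per payoff coordinate (Theorem~\ref{Thm:Het}). The first result does not depend on this one.
\end{itemize}

\section{Preliminaries}

\subsection{Finite games and payoff vectors}

We keep the setting of \cite{TS}. There are $n$ players. Player $i$ has $k_i$ actions, a utility $r_i$ defined on action profiles, and a mixed strategy $x_i$ in the probability simplex $\Delta(k_i)$. The \textbf{payoff vector} $P_i(x_{-i})\in\mathbb{R}^{k_i}$ lists the expected utilities of the actions of player $i$ against the strategies $x_{-i}$ of the others. Its entries are polynomials in $x_{-i}$ and in the values of $r_i$. A profile in which all probabilities are positive is a NE exactly when every $P_i(x_{-i})$ is a multiple of the all-ones vector $\one$. Such a NE is \textbf{completely mixed}.

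\subsection{Regular equilibria}

Fix a completely mixed-strategy NE, $x^*$. Let the columns of $N_i\in\mathbb{R}^{k_i\times(k_i-1)}$ be an orthonormal basis of $\one^\perp$. Define local coordinates $w_i$ and reduced payoffs $q_i$ by
$$x_i=x_i^*+N_iw_i,\qquad q_i(w)=N_i\tr P_i(x_{-i}).$$
A symbol without a player index denotes the stacked vector or the block diagonal matrix. Thus $w$ and $q$ have dimension $\ell=\sum_i(k_i-1)$. Near $x^*$, the NE are precisely the zeros of $q$.

\begin{Assumption}\label{A:reg}
The Jacobian matrix $\mathcal{M}=\nabla q(0)$ is non-singular.
\end{Assumption}

This is Assumption~2.1 of \cite{TS}. It implies that $x^*$ is isolated.

Throughout, $\norm{\cdot}$ is the Euclidean norm or its induced matrix norm, and $\Cp=\{s\in\mathbb{C}\mid \mathbf{Re}[s]\ge0\}$. A polynomial is \textbf{Hurwitz} if it has no root in $\Cp$, and a \textbf{stability matrix} is one with no eigenvalue in $\Cp$.

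\section{Payoff-based higher-order dynamics}

A standard-order learning rule $\dot x_i=f_i(x_i,p_i)$ moves a strategy within its simplex in response to an input $p_i$. The higher-order versions considered in \cite{TS} are
\begin{subequations}\label{eq:HO}
\begin{align}
\dot x_i&=f_i(x_i,\,p_i+N_iu_i),\\
\dot v_i&=y_i, & y_i&=N_i\tr p_i-v_i,\\
\dot\xi_i&=E_i\xi_i+F_iy_i, & u_i&=G_i\xi_i+H_iy_i,
\end{align}
\end{subequations}
where the real matrices $(E_i,F_i,G_i,H_i)$ may be chosen freely. Player $i$ observes only $p_i$, so the dynamics are uncoupled. In a game, $p_i=P_i(x_{-i})$, and hence $y=q-v$. Stability always refers to the state $(x,v,\xi)$ with each $x_i$ confined to its simplex, or equivalently to the state $(w,v,\xi)$.

\textbf{Higher-order replicator dynamics} are \eqref{eq:HO} with
\begin{equation}\label{eq:RD}
f_i(x_i,p_i)=\diag{p_i-(x_i\tr p_i)\one}x_i .
\end{equation}

\section{Learning mixed-strategy NE with anticipatory replicator dynamics}

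\subsection{Stabilizability of regular completely mixed-strategy NE}

For a scalar $\gamma>0$ and non-singular diagonal matrices $\Lambda_i$ of size $k_i-1$, set
\begin{equation}\label{eq:choice}
E_i=-\Lambda_i,\qquad F_i=I-\Lambda_i,\qquad G_i=H_i=\gamma\Lambda_i .
\end{equation}
To interpret this choice, put $z=v-\xi$. Then $\xi+y=q-z$, and \eqref{eq:HO} gives
\begin{equation}\label{eq:ant}
\dot z=\Lambda(q-z),\qquad u=\gamma\dot z .
\end{equation}
Thus $z$ is a filtered copy of $q$, and players react to the forecast $q+\gamma\dot z$ with horizon $\gamma$. These are the anticipatory dynamics of \cite{AS}, except that the rates on the diagonal of $\Lambda$ need not be equal or positive.

\begin{Theorem}\label{Thm:RD}
Let $x^*$ be a completely mixed-strategy NE of a finite game $r$, and let Assumption~\ref{A:reg} hold. Then $(x^*,0,0)$ is locally exponentially stable under some higher-order replicator dynamics \eqref{eq:HO}--\eqref{eq:RD}, whose matrices can be taken of the form \eqref{eq:choice}.

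Moreover, there is a $\delta>0$ such that every game $\tilde r$ with $\max_a\norm{r(a)-\tilde r(a)}<\delta$ has a completely mixed-strategy NE $\tilde x^*$ near $x^*$ for which $(\tilde x^*,0,0)$ is locally exponentially stable under the same dynamics.
\end{Theorem}

The next two subsections contain the proof.

\subsection{Reformulation as a problem about one polynomial}

We begin with the standard linearization of replicator dynamics. The rule \eqref{eq:RD} is $f_i(x_i,p_i)=S_ip_i$, where $S_i=\diag{x_i}-x_ix_i\tr$. Since $S_i\one=0$, we have $S_i=S_iN_iN_i\tr$, and therefore
$$\dot w=D(w)\,(q(w)+u),\qquad D(w)=\bdiag{N_1\tr S_1N_1,\dots,N_n\tr S_nN_n}.$$
The matrix $D(0)$ is positive definite. Indeed, for $c\neq0$ the vector $N_ic$ is non-constant, and $c\tr N_i\tr S_iN_ic$ is the variance of its entries under the fully supported distribution $x_i^*$.

At $(w,v,\xi)=0$, both $q$ and $u$ vanish. This point is thus an equilibrium, and the linearization there has $\dot w=D(0)(\mathcal{M}w+u)$. By Assumption~\ref{A:reg}, we may use $\tilde q=\mathcal{M}w$ as a coordinate in place of $w$. Define the non-singular matrices
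$$A=\mathcal{M}D(0),\qquad T=\Lambda^{-1}.$$
By \eqref{eq:ant}, the linearized dynamics are
\begin{equation}\label{eq:lin}
\dot{\tilde q}=A(\tilde q+\gamma\dot z),\qquad T\dot z=\tilde q-z,\qquad \dot v=\tilde q-v .
\end{equation}

\begin{Claim}\label{C:eig}
Every eigenvalue $s\neq-1$ of \eqref{eq:lin} is a root of
$$\chi(s)=\det\left[(sI-A)(I+sT)-\gamma sA\right].$$
\end{Claim}

\begin{proof}
An eigenvector satisfies $\tilde q=(I+sT)z$, $(s+1)v=\tilde q$, and $(sI-A)\tilde q=\gamma sAz$. The first two equations force $z\neq0$. Substituting the first into the third gives $\chi(s)=0$.
\end{proof}

Any diagonal $T$ splits into blocks $\Lambda_i^{-1}$, one per player. It therefore suffices to find $\gamma>0$ and a non-singular diagonal $T$ for which $\chi$ is Hurwitz.

\subsection{Proof of Theorem~\ref{Thm:RD}}

We will start from $T=0$, which corresponds to exact derivatives, and switch on the diagonal entries one at a time.

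\begin{Claim}\label{C:ind}
Let $X(s)=X_ds^d+\dots+X_0$ and $Y(s)=Y_{d+1}s^{d+1}+\dots+Y_0$ be real $\ell\times\ell$ polynomial matrices. For $k=0,\dots,\ell$, let $c_k$ be the determinant of the matrix that takes its first $k$ columns from $Y_{d+1}$ and its last $\ell-k$ columns from $X_d$. If $\det X$ is Hurwitz and every $c_k$ is non-zero, then $\det[X+YT]$ is Hurwitz for some non-singular real diagonal $T$.
\end{Claim}

\begin{proof}
For non-zero $\tau_1,\dots,\tau_k$, define
$$\chi_k=\det\big[X+Y\diag{\tau_1,\dots,\tau_k,0,\dots,0}\big].$$
The first $k$ columns have degree at most $d+1$, and the others have degree at most $d$. Hence $\chi_k$ has degree exactly $d\ell+k$, with leading coefficient $\tau_1\cdots\tau_kc_k$.

By hypothesis, $\chi_0$ is Hurwitz. Suppose that $\tau_1,\dots,\tau_{k-1}$ have been chosen so that $\chi_{k-1}=as^m+\cdots$ is Hurwitz, where $m=d\ell+k-1$ and $a\ne0$. The determinant is linear in column $k$, so
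$$\chi_k=\chi_{k-1}+\tau_k\,(bs^{m+1}+b's^m+\cdots),\qquad b\neq0,$$
where the polynomial in parentheses does not depend on $\tau_k$. Let $\tau_k\to0$ through values with the sign of $a/b$. Then $m$ roots of $\chi_k$ converge to the roots of $\chi_{k-1}$ (Appendix~\ref{App}). The sum of all $m+1$ roots is
$$-\frac{a}{\tau_kb}-\frac{b'}{b}\ \longrightarrow\ -\infty,$$
so the real part of the remaining root tends to $-\infty$. Thus $\chi_k$ is Hurwitz for small $\tau_k$ of this sign. The case $k=\ell$ is the claim.
\end{proof}

We apply Claim~\ref{C:ind} with $d=1$ and
$$X(s)=sI-(1+\gamma s)A,\qquad Y(s)=s(sI-A),$$
so that $\chi=\det[X+YT]$. Here $X_1=I-\gamma A$ and $Y_2=I$. Each $c_k$ is therefore a polynomial in $\gamma$ that equals $1$ at $\gamma=0$. Fix any $\gamma>\norm{A^{-1}}$ other than the finitely many roots of these polynomials. For $s\in\Cp$, we have $|1+\gamma s|>\gamma|s|$, and so
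$$X(s)=-(1+\gamma s)A\left(I-\frac{s}{1+\gamma s}A^{-1}\right)$$
is non-singular. Both hypotheses of Claim~\ref{C:ind} hold, and we obtain $T$ for which $\chi$ is Hurwitz. By Claim~\ref{C:eig}, the Jacobian at $(x^*,0,0)$ is a stability matrix. This proves local exponential stability.

For nearby games, keep the matrices \eqref{eq:choice} fixed and write the reduced payoff as $q(w;\tilde r)$. Since $\mathcal{M}$ is non-singular, the implicit function theorem gives a continuous solution $w(\tilde r)$ of $q(w;\tilde r)=0$ for $\tilde r$ near $r$, with $w(r)=0$. For $\tilde r$ close enough to $r$, the corresponding profile $\tilde x^*$ has positive entries. It is then a completely mixed-strategy NE, and $(\tilde x^*,0,0)$ is an equilibrium of the dynamics. The Jacobian at this equilibrium is continuous in $\tilde r$, so it remains a stability matrix for $\tilde r$ near $r$. Theorem~\ref{Thm:RD} is proved. \qed

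\subsection{Illustration: The signs of the rates}

The construction gives $\tau_k$ the sign of $a/b=c_{k-1}/c_k$, so some filters may be internally unstable. The theorem of \cite{TS} allows this, and Proposition~7.2 there shows that it cannot be avoided in general. (See \cite{AGS} for a related obstruction in population games.) For the dynamics \eqref{eq:choice}, the reason is visible in $\chi$. Its leading coefficient $\det T$ and its constant term $\det[-A]$ must have the same sign. Whenever $\det[-A]<0$, an odd number of rates must therefore be negative, in line with the parity condition of \cite{PPKH}.

\begin{Example}
Let two players each have the $2\times2$ identity as utility matrix, and let $x^*$ be uniform. With $N_i=(1,-1)\tr/\sqrt2$, we have
$$A=\frac12\begin{pmatrix}0&1\\1&0\end{pmatrix}.$$
Take $\gamma=4$. Then $(c_0,c_1,c_2)=(-3,1,1)$, which calls for $\tau_1<0<\tau_2$. The values $\tau_1=-1$ and $\tau_2=1/2$ give
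$$-4\chi_0=12s^2+8s+1,\qquad -4\chi_1=4s^3+8s^2+7s+1,\qquad -8\chi_2=4s^4+4s^3+19s^2+15s+2 .$$
All three pass the Routh--Hurwitz test. Accordingly, horizon $4$ and rates $(-1,2)$ stabilize $x^*$.
\end{Example}

\section{Learning mixed-strategy NE with heterogeneous dynamics}

\subsection{Learnability for general standard-order rules}

Now let each player have an arbitrary rule $f_i$. In local coordinates, the strategy equations of \eqref{eq:HO} read $\dot w=h(w,u)$, where
$$h_i(w,u)=N_i\tr f_i\big(x_i,\,P_i(x_{-i})+N_iu_i\big).$$
We take $h$ to be continuously differentiable near the origin, as is implicit in \cite{TS}. The following is Theorem~5.1 of that paper, together with a bound on the order.

\begin{Theorem}\label{Thm:Het}
Let Assumption~\ref{A:reg} hold. Suppose that $h(0,0)=0$ and that $\nabla_wh(0,0)$ and $\nabla_uh(0,0)$ are non-singular. Then $(x^*,0,0)$ is locally exponentially stable under some dynamics \eqref{eq:HO} in which $\xi_i$ has dimension $2(k_i-1)$.
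\end{Theorem}

\subsection{Proof of Theorem~\ref{Thm:Het}}

In the coordinate $\tilde q=\mathcal{M}w$, the linearized strategy equations are $\dot{\tilde q}=A\tilde q+Bu$, where now
$$A=\mathcal{M}\,\nabla_wh(0,0)\,\mathcal{M}^{-1},\qquad B=\mathcal{M}\,\nabla_uh(0,0).$$
Both matrices are non-singular.

\begin{Claim}\label{C:W}
There exist $\kappa>0$ and non-singular real diagonal matrices $T$ and $\Sigma$ such that
$$W(s)=(sI-A)(I+sT)(sI+\Sigma)-\kappa s(s+1)B$$
is non-singular for all $s\in\Cp$.
\end{Claim}

\begin{proof}
We will apply Claim~\ref{C:ind} twice. The leading coefficients $(X_d,Y_{d+1})$ will be $(I-\kappa B,\,I)$ and then $(-A-\kappa B,\,-A)$. In both cases, each $c_k$ is a polynomial in $\kappa$ that is non-zero at $\kappa=0$. Fix $\kappa>(1+\norm{A})\norm{B^{-1}}$ other than a root of one of these polynomials.

First, take $d=1$, $X(s)=sI-A-\kappa(s+1)B$, and $Y(s)=s(sI-A)$. On $\Cp$, we have $\norm{sI-A}\le(1+\norm{A})|s+1|$, so $X(s)$ is non-singular there by the choice of $\kappa$. Claim~\ref{C:ind} yields $T$ such that
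$$U(s)=(sI-A)(I+sT)-\kappa(s+1)B$$
is non-singular on $\Cp$.

Next, pass to the variable $t=1/s$ and take $d=2$ with
$$\hat X(t)=t^2U(1/t)=(I-tA)(tI+T)-\kappa t(1+t)B,\qquad \hat Y(t)=t(I-tA)(tI+T).$$
Inversion maps $\Cp\setminus\{0\}$ onto itself, and $\hat X(0)=T$. Hence $\det\hat X$ is Hurwitz, and Claim~\ref{C:ind} yields $\Sigma$ such that $\hat X+\hat Y\Sigma$ is non-singular on $\Cp$. The claim follows, because $W(s)=s^3\big(\hat X(1/s)+\hat Y(1/s)\Sigma\big)$ for $s\neq0$, while $W(0)=-A\Sigma$.
\end{proof}

Let the players use the filters
$$T\ddot\eta+(I+T\Sigma)\dot\eta+\Sigma\eta=y,\qquad u=\kappa(\ddot\eta+2\dot\eta+\eta).$$
Since $T$ and $\Sigma$ are diagonal and $T$ is non-singular, solving for $\ddot\eta$ puts these in the form \eqref{eq:HO} with $\xi_i=(\eta_i,\dot\eta_i)$.

Suppose that the linearized dynamics have an eigenvalue $s\in\Cp$, with eigenvector $(\tilde q,v,\eta,s\eta)$. Writing $y=\tilde q-v=sv$, we have
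$$s\tilde q=(s+1)y,\qquad y=(I+sT)(sI+\Sigma)\eta,\qquad (sI-A)\tilde q=\kappa(s+1)^2B\eta .$$
Multiplying the third equation by $s$ and substituting the first two gives $(s+1)W(s)\eta=0$. By Claim~\ref{C:W}, $\eta=0$. The three equations then give $y=0$, $s\tilde q=0$, and $A\tilde q=0$. Thus $\tilde q=0$ and $v=0$, so the eigenvector is zero, a contradiction. The Jacobian is therefore a stability matrix, which proves Theorem~\ref{Thm:Het}. \qed

\section{Conclusion}

We proved that regular completely mixed-strategy NE are learnable without appealing to decentralized stabilization. A long forecast horizon stabilizes the dynamics with exact derivatives, and filters of suitable sign preserve this stability when they are introduced one at a time. For replicator dynamics, one horizon and $\ell$ rates suffice.

As in \cite{TS}, the conclusions are local and the parameters depend on the game. Our induction may produce widely separated rates, and we give no estimate of the region of attraction. It would be interesting to know how much separation is really needed.

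\appendix

\section{Background material}\label{App}

Besides the implicit function theorem, we used two textbook facts.

\emph{Linearization.} An equilibrium of a continuously differentiable vector field is locally exponentially stable if the Jacobian there is a stability matrix \cite[Chapter~4]{Khalil}.

\emph{Continuity of roots.} Suppose that polynomials of bounded degree converge coefficientwise to a polynomial $p\neq0$ of degree $m$. Then $m$ of their roots, counted with multiplicity, converge to the roots of $p$. This follows from Rouch\'e's theorem on small circles around the roots of $p$. In particular, stability matrices form an open set.

\end{document}
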